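# A Complete Class of Tests for Policy Evaluation in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive weights make test statistics from bandit experiments asymptotically normal, and this is commonly thought to cost power. We ask which tests can be produced by the stick-breaking construction of Hadad et al. (2021) when its allocation rate is chosen freely. We show that a test keeps its level under bounded perturbations that leave the null essentially true if and only if, asymptotically, some adaptively weighted z-test rejects whenever it does. With signed weights, the class contains every non-randomized test in the Brownian limit experiment, including likelihood ratio tests. For two-armed Gaussian bandits, we obtain a normal confidence interval for the treatment effect that asymptotically excludes zero exactly when the simulation-calibrated pooled test rejects. Optimal weights must in general depend on the level. Finally, under a suitable design, ordinary square-root weights attain Wald's lower bounds on expected sample size.

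## 1 Introduction

In an adaptive experiment, the amount of data on an arm depends on earlier outcomes, so the usual t-statistic need not be normal. Hadad et al. (2021) restore normality by giving the estimator a fixed budget of variance and spending it one period at a time. The fraction of the remaining budget spent in a period is called the allocation rate. The resulting statistic is generally not a function of the sufficient statistic, and tests with non-normal null distributions have been found to be more powerful (van den Akker et al., 2026). Analysts thus appear to face a choice between normality and power.

A two-stage trial shows the difficulty. An arm has normal outcomes with mean $Q$ and unit variance, and is assigned with probability $1/2$ for the first $T/2$ periods. It is then assigned with probability $e=0.9$ if its sample mean exceeds a benchmark $q$, and $e=0.1$ otherwise. We test $Q=q$ against $Q=q+\theta/\sqrt T$, with $\theta>0$. Under the null, partial sums of standardized scores converge to a Brownian motion $X$, and the log likelihood ratio converges to

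$$
\theta\Big\{\frac{X(1/2)}{\sqrt2}+\sqrt e\,\big[X(1)-X(1/2)\big]\Big\}-\frac{\theta^2}{4}\Big(\frac12+e\Big). \tag{1}
$$

Spending the budget evenly gives the statistic $X(1)$. To imitate (1), we would apparently need to know $e$ before deciding how much to spend on the first stage.

However, a test only has to reach the right decision. At each time, the likelihood ratio test has some conditional probability of rejecting under the null, and so does a weighted z-test. We can spend the budget at the rate that keeps these two probabilities equal. The two tests then end in agreement, and the weighted statistic is still normal.

In this paper, we determine how far this idea extends. Theorem 2 characterizes the tests that weighted z-tests can match. It assumes nothing about the form of the test and only an exploration floor for the design. Corollary 3 and Theorem 5 give settings where the unrestricted optimal test, or the optimal invariant test, is matched. Theorem 6 fixes the weights and optimizes the design. Section 5 discusses earlier work, and all proofs are in the appendices.

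## 2 Policy Evaluation by Weighted z-Tests

In period $t\le T$, arm $W_t$ is drawn with logged probabilities $e_t(w)$ that depend on the history $H^{t-1}$, and we observe $Y_t=Y_t(W_t)$. Potential outcomes are i.i.d., with $Q(w)=\mathbb E Y_t(w)$. The arms under study satisfy $e_t(w)\ge f_t$ for a deterministic floor $f_t\in(0,1]$. We write $\mathbb E_{t-1}$ for expectation given $H^{t-1}$, $\zeta$ for a standard normal variable, and $z_\alpha$ for its upper $\alpha$-quantile.

### 2.1 Scores and stabilizing weights

To test $Q(w)=q$, we use the scores

$$
\xi_t=\frac{\mathbf 1\{W_t=w\}(Y_t-q)}{\hat\sigma_t\sqrt{e_t(w)}}, \tag{2}
$$

where $\hat\sigma_t$ is the standard deviation of the arm's past outcomes. More generally, let $\xi_t\in\mathbb R^d$ be observable at time $t$. Let $\mathcal P_T$ be a family of null laws for the experiment, dominated by a $\sigma$-finite measure.

**Assumption 1 (Standardized scores).** We have $\sum_{t\le T}f_t\to\infty$. There are $\delta\in(0,1]$, $L<\infty$ and $\rho_s\to0$ such that, for all $T$ and $P\in\mathcal P_T$,

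$$
\mathbb E_{t-1}\xi_t=0,\qquad \mathbb E_{t-1}|\xi_t|^{2+\delta}\le Lf_t^{-\delta/2},\qquad \kappa_t\le L,\qquad \mathbb E\max_{t>s}\kappa_t\le\rho_s,
$$

where $\kappa_t=\|\mathbb E_{t-1}\xi_t\xi_t^\top-I\|_{\rm op}$.

Consider a floor that does not depend on $T$, and outcome laws with mean $q$, uniformly bounded $(2+\delta)$th moments and variances bounded away from zero. Clip $\hat\sigma_t$ to a compact subinterval of $(0,\infty)$ containing the possible standard deviations. Then (2) satisfies Assumption 1, because the arm is pulled infinitely often and the strong law holds uniformly (Chung, 1951).

Treatment effects are covered as well. Let

$$
\hat\Gamma_t(w)=\hat m_t(w)+\frac{\mathbf 1\{W_t=w\}}{e_t(w)}\big(Y_t-\hat m_t(w)\big),
$$

where $\hat m_t(w)$ is the running mean, clipped to a bounded interval containing the possible arm values. To test $Q(1)=Q(2)$, divide $\hat\Gamma_t(1)-\hat\Gamma_t(2)$ by $\{\hat\sigma_t^2(1)/e_t(1)+\hat\sigma_t^2(2)/e_t(2)\}^{1/2}$.

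We call $H^{t-1}$-measurable vectors $a_t\in\mathbb R^d$ *stabilizing weights* if

$$
\sum_{t=1}^T|a_t|^2=1,\qquad |a_t|\le c_T\sqrt{f_t}\quad\text{for some constants }c_T\to0. \tag{3}
$$

Define the running statistic, the remaining budget and the final statistic by

$$
M_t=\sum_{s\le t}a_s^\top\xi_s,\qquad R_t=1-\sum_{s\le t}|a_s|^2,\qquad Z_T=M_T.
$$

For the scores (2) and $a_t\ge0$, the evaluation weights $h_t=a_t\sqrt{e_t(w)}$ are the stick-breaking weights of Hadad et al. with allocation rate $\lambda_t=a_t^2/R_{t-1}$. We allow the budget to run out early. These weights satisfy Assumptions 1–3 of that paper, though not necessarily the sufficient bounds on $\lambda_t$ in its Theorem 3. The associated estimator and variance estimate are

$$
\hat Q=\frac{\sum h_t\hat\Gamma_t(w)}{\sum h_t},\qquad \hat V=\frac{\sum h_t^2(\hat\Gamma_t(w)-\hat Q)^2}{(\sum h_t)^2}.
$$

The following fact is essentially their central limit theorem, in the uniform form that we need.

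**Proposition 1.** *Under Assumption 1, $Z_T\Rightarrow\mathcal N(0,1)$ uniformly over $\mathcal P_T$ for any stabilizing weights. In the arm-value setting above, with $a_t\ge0$, we also have $(\hat Q-q)/\hat V^{1/2}=Z_T+o_P(1)$ uniformly.*

We may apply this result with $q$ equal to the true value. Hence $\hat Q\pm z_{\alpha/2}\hat V^{1/2}$ is asymptotically valid, whatever hypothesis or design the weights were built for.

### 2.2 Robust tests

We treat two cases together.

- **Nonnegative weights.** Let $\mathcal K=[0,\infty)^d$, with rejection region $D=(z_\alpha,\infty)$.
- **Signed weights.** Let $\mathcal K=\mathbb R^d$, with $D$ either $(z_\alpha,\infty)$ or $\{x:|x|>z_{\alpha/2}\}$.

Put $|x|_{\mathcal K}=\max\{u^\top x:u\in\mathcal K,\ |u|\le1\}$. We measure how much a law $\tilde P$ violates the hypothesis by

$$
v(\tilde P)=\tilde{\mathbb E}\sum_{t=1}^T\sqrt{f_t}\,\big|\tilde{\mathbb E}_{t-1}\xi_t\big|_{\mathcal K}.
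$$

Let $\mathcal N_T(C)$ consist of the laws $\tilde P$ such that $v(\tilde P)\le C$ and $\tilde P\le C\bar P$ for some finite mixture $\bar P$ of laws in $\mathcal P_T$. A sequence of rejection events $A_T$ is *robust at level $\alpha$* if

$$
\limsup_{T\to\infty}\ \sup_{\tilde P\in\mathcal N_T(C)}\tilde P(A_T)\le\alpha\qquad\text{for every }C<\infty.
$$

For the scores (2) and nonnegative weights, $v(\tilde P)=0$ means that the conditional mean outcome of a unit assigned to $w$ never exceeds $q$. The other arms, the shape of the outcome distribution and the assignment mechanism may all drift. Allowing $v(\tilde P)\le C$ tolerates a bounded number of corrupted observations. The bound on the likelihood ratio means that no diagnostic could reliably detect the perturbation.

**Theorem 2.** *Under Assumption 1, the following are equivalent for any events $A_T$ and $\alpha\in(0,1)$.*

1. *The test $A_T$ is robust at level $\alpha$.*
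2. *There are stabilizing weights with values in $\mathcal K$ such that*
$$
\sup_{P\in\mathcal P_T}P\big(A_T\cap\{Z_T\notin D\}\big)\to0.
$$

The probability in part 2 also vanishes under every alternative contiguous to a sequence of null laws. A single choice of weights therefore has at least the limiting power of $A_T$ against all such alternatives. For example, a Bonferroni combination of several weighted tests is dominated by one weighted test.

A test whose critical value is simulated under stationarity of the other arms need not be robust. The theorem says that any local power advantage over the weighted class must come from giving up robustness.

### 2.3 Constructing the weights

The proof first represents the test by a martingale $p_t=p_0+\sum_{s\le t}b_s^\top\xi_s$, which plays the role of its conditional rejection probability. The corresponding probability for the one-sided z-test is approximately $\Phi((M_t-z_\alpha)/\sqrt{R_t})$. Equating increments suggests the rule

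$$
a_t=\frac{\sqrt{R_{t-1}}}{\phi(\Phi^{-1}(p_{t-1}))}\,b_t,\qquad\text{so that}\qquad \lambda_t=\frac{|b_t|^2}{\phi(\Phi^{-1}(p_{t-1}))^2}. \tag{4}
$$

To first order, this allocation rate is the conditional variance of the next change in $\Phi^{-1}(p_t)$. It depends on outcomes and on the level, as well as on propensities. Appendix B.1 makes a smoothed and clipped version of (4) rigorous.

In the usual limit experiments, robustness with respect to signed weights is automatic. Let $X_T(s)=T^{-1/2}\sum_{t\le sT}\xi_t$. Call a set of paths *increasing* if it is closed under adding continuous nondecreasing paths that start at zero.

**Corollary 3.** *Let Assumption 1 hold with $\mathcal P_T=\{P_T\}$ and $T\min_tf_t\to\infty$. Suppose that $(X_T,\mathbf 1_{A_T})$ converges in finite-dimensional distributions to $(X,\mathbf 1\{X\in A\})$, where $X$ is a standard Brownian motion in $\mathbb R^d$ and $A$ is a Borel set of Wiener measure $\alpha$. For either choice of $D$, there are signed stabilizing weights with*

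$$
P_T\big(A_T\,\triangle\,\{Z_T\in D\}\big)\to0.
$$

*If $d=1$, $A$ is increasing and $D=(z_\alpha,\infty)$, the weights can be taken nonnegative.*

In the introductory example, (1) exceeds $k$ exactly when

$$
X(1)-X(1/2)>\frac{k/\theta+\theta(1/2+e)/4-X(1/2)/\sqrt2}{\sqrt e}.
$$

For $k\ge0$, the right side decreases in $X(1/2)$, including at its jump. At such levels, the original studentized statistic with suitable nonnegative weights is asymptotically most powerful among *all* tests. The dependence on the level cannot be removed.

**Proposition 4.** *In the introductory example, no sequence of stabilizing weights makes the tests $\{Z_T>z_\alpha\}$ asymptotically most powerful at two different levels.*

Thus any allocation rule chosen without reference to the level is strictly suboptimal in this example at all levels but at most one.

## 3 Testing Treatment Effects

Hadad et al. give two approaches to treatment effects. Common weights for both arms fall under Theorem 2. Separate weights require the ratio of the two variance estimates to converge to a constant, which can fail under the null (van den Akker et al., 2026). We now give a normal statistic that needs no such condition and matches tests based on the pooled data.

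Consider two arms with

$$
Y_t=m+\Delta I_t+\varepsilon_t,\qquad I_t=\mathbf 1\{W_t=1\},\qquad \varepsilon_t\overset{\rm iid}{\sim}\mathcal N(0,1).
$$

Call a design *invariant* if it uses only past assignments and differences between past outcomes. Assume a constant floor $f>0$. With bars denoting running averages over both arms, define for $t\ge2$ the recursive residuals (Brown et al., 1975)

$$
y_t=\sqrt{1-1/t}\,(Y_t-\bar Y_{t-1}),\qquad x_t=\sqrt{1-1/t}\,(I_t-\bar I_{t-1}).
$$

For invariant stabilizing weights $a_t\in\mathbb R^2$, put $h_t=a_t(W_t)/\sqrt{e_t(W_t)}$ and

$$
Z_T(\Delta)=\sum_{t\ge2} h_t(y_t-\Delta x_t).
$$

Whenever $\sum h_tx_t\ne0$, the set $\{\Delta:|Z_T(\Delta)|\le z_{\alpha/2}\}$ is the Wald interval

$$
\frac{\sum h_ty_t}{\sum h_tx_t}\ \pm\ \frac{z_{\alpha/2}}{|\sum h_tx_t|}. \tag{5}
$$

Let $N_t=\sum_{s\le t}I_s$ and $J_t=N_t(t-N_t)/t$. Let $U_t$ be $J_t$ times the difference in the arms' sample means. We call a design *regular* if $e_t(1)=1/2$ for $t\le s_0T$, with $s_0>0$ fixed, and afterwards

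$$
e_t(1)=\pi\big(t'/T,\ U_{t'}/\sqrt T,\ N_{t'}/T\big)\in[f,1-f]
$$

in one of two ways.

- **Sequentially:** $t'=t-1$ and $\pi$ is Lipschitz.
- **In batches:** $t'$ is the latest of finitely many update times $\lfloor s_jT\rfloor<t$, and $\pi$ is continuous except at finitely many values of its second argument.

Examples are batched $\epsilon$-greedy and clipped flat-prior Thompson sampling. The latter uses $\Phi(U_{t'}/\sqrt{J_{t'}})$, which is Lipschitz in the scaled state once $J_{t'}/T$ is bounded below, as it is with probability tending to one after the initial phase.

**Theorem 5.** *Under a regular design, $(U_T/\sqrt T,J_T/T)$ has a limiting null distribution. Suppose that a test rejects when this pair lies in a continuity set of limiting probability $\alpha$. For either choice of $D$, there are signed stabilizing weights with the following properties.*

1. *At the true $\Delta$, $Z_T(\Delta)\Rightarrow\mathcal N(0,1)$, uniformly over $(m,\Delta)\in\mathbb R^2$ and over all invariant designs with floor $f$.*
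2. *Under the given design and any $\Delta=O(T^{-1/2})$, with probability tending to one, the test rejects if and only if $Z_T(0)\in D$.*

The theorem covers the pooled two-sample statistic $U_T/\sqrt{J_T}$ with a simulated critical value. It also covers the most powerful invariant test against $\Delta=\theta/\sqrt T$, which rejects for large $\Delta U_T-\Delta^2J_T/2$. In each case, we need only that the limit law has no atom at the critical value. The interval (5) reproduces the two-sided pooled test, and it remains valid if the design was not the one simulated.

## 4 Designing for Fixed Weights

We can also keep the constant allocation $a_t=T^{-1/2}$, corresponding to $h_t=\sqrt{e_t/T}$, and choose the design. Consider one arm with $\mathcal N(Q,1)$ outcomes, and use (2) with $\hat\sigma_t=1$. We test $Q=q$ against $Q=q+\Delta$. Let $N_T$ count pulls of this arm, and let $\mathrm{kl}(a,b)$ be the divergence between Bernoulli laws with means $a$ and $b$.

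Any design and test with level $\alpha$ and power $1-\beta>\alpha$ satisfy Wald's (1947) bounds

$$
\Delta^2\,\mathbb E_0N_T\ge2\,\mathrm{kl}(\alpha,1-\beta),\qquad \Delta^2\,\mathbb E_1N_T\ge2\,\mathrm{kl}(1-\beta,\alpha). \tag{6}
$$

**Theorem 6.** *Let $0<\alpha<1-\beta<1$, and let $\Delta=\Delta_T\downarrow0$ with $T\Delta^2\to\infty$. There are designs under which the constant-allocation test $\{Z_T>z_\alpha\}$ has limiting level $\alpha$ and limiting power $1-\beta$, and attains both bounds in (6) in the limit.*

For $\alpha=0.05$ and $\beta=0.2$, a fixed design needs $6.18/\Delta^2$ observations of the arm. These designs need $2.68/\Delta^2$ on average under the null and $3.81/\Delta^2$ under the alternative. They work by making the likelihood ratio asymptotically a function of the weighted statistic.

## 5 Related Literature

Stabilized weights are developed by Luedtke and van der Laan (2016), Hadad et al. (2021) and Bibaut et al. (2021). Hirano and Porter (2023) and Adusumilli (2023) derive limit experiments and power bounds. Niu and Ren (2025) and van den Akker et al. (2026) compare particular normal and non-normal statistics, and the latter explain the role of invariant designs. Chen and Andrews (2023) use invariance for conditional inference. To our knowledge, the power attainable over all stabilizing weights has not been characterized.

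In clinical trials, spending a variance budget goes back to Fisher (1998). Tsiatis and Mehta (2003) and Jennison and Turnbull (2003) show that weighted tests can be inefficient. Conditional rejection probabilities are the basis of Proschan and Hunsberger (1995) and Müller and Schäfer (2004), and general combination tests are studied by Brannath et al. (2002).

Closest in method are Koning and van Meer (2025). They turn a terminal test, including the z-test, into its martingale of conditional rejection probabilities. We go in the reverse direction and turn such a martingale into a single linear statistic with a normal law.

Several ingredients are borrowed. Lemma 8 is a version of superhedging duality (El Karoui and Quenez, 1995; Shafer and Vovk, 2001), whose counterpart for anytime-valid tests appears in Ramdas et al. (2020). Comparing only tests that are valid over a larger model follows Müller (2011). Rule (4) is related to the time change in Bass's (1983) Skorokhod embedding. The design in Theorem 6 uses the entropy-minimizing drift of Föllmer (1985); see also Lehec (2013).

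## 6 Discussion

Among robust tests, requiring a normal, adaptively weighted statistic costs no local asymptotic power. The losses observed for familiar weights come from their allocation rates or from the robustness they provide. Several questions remain.

*Are the resulting intervals short?* Our weights target one null value and one level. They give valid intervals at every parameter value, but we make no claim about width. With signed weights, the denominator in (5) may be small.

*How large must the experiment be?* Our results are asymptotic, and we give neither rates nor simulations. For a general test, the martingale in (4) is obtained from a minimax theorem rather than an algorithm.

*Can Theorem 5 be extended to other outcome distributions?* Theorem 2 is nonparametric. Theorem 5, however, uses the independence of Gaussian recursive residuals, and we have not proved a version without it.

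## Appendix A. Limit theorems for weighted scores

For smooth $F:\mathbb R\times[0,1]\to\mathbb R$, let $\|F\|$ be the largest supremum norm of its partial derivatives of orders one to three.

**Lemma 7 (Second-order expansion).** *Under Assumption 1, suppose that $a_t$ is $H^{t-1}$-measurable, $\sum|a_t|^2\le1$ and $|a_t|\le c\sqrt{f_t}$ with $c\le1$. Then*

$$
F(M_t,R_t)=F(0,1)+\sum_{s\le t}F_x\,a_s^\top\xi_s+\sum_{s\le t}\big(\tfrac12F_{xx}-F_r\big)|a_s|^2+\mathrm{err}_t,
$$

*with derivatives evaluated at $(M_{s-1},R_{s-1})$, and*

$$
\sup_{P\in\mathcal P_T}\mathbb E\max_t|\mathrm{err}_t|\le\|F\|\,\omega(c).
$$

*Here $\omega(c)\to0$ as $c\to0$, and $\omega$ depends only on the constants in Assumption 1.*

*Proof.* Normalize $\|F\|=1$, and put $\eta_s=a_s^\top\xi_s$ and $u_s=|a_s|^2$. By Taylor's theorem, the increment of $F$ is

$$
F_x\eta_s+\tfrac12F_{xx}\eta_s^2-F_ru_s+O\big(|\eta_s|^{2+\delta}+u_s|\eta_s|+u_s^2\big).
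$$

We have

$$
\sum_s\mathbb E|\eta_s|^{2+\delta}\le L\,\mathbb E\sum_s|a_s|^{2+\delta}f_s^{-\delta/2}\le Lc^\delta.
$$

The other two remainders have total expectation $O(c)$.

It remains to replace $\eta_s^2$ by $u_s$. Let $p=1+\delta/2$. The inequalities of Doob and of von Bahr and Esseen (1965) give

$$
\mathbb E\max_t\Big|\sum_{s\le t}F_{xx}(\eta_s^2-\mathbb E_{s-1}\eta_s^2)\Big|^p\lesssim\sum_s\mathbb E|\eta_s|^{2+\delta}\le Lc^\delta.
$$

Finally, for any integer $n$,

$$
\mathbb E\sum_s|\mathbb E_{s-1}\eta_s^2-u_s|\le\mathbb E\sum_su_s\kappa_s\le Lnc^2+\rho_n.
$$

Take $n=\lceil1/c\rceil$. ∎

The same proof allows $F$ to depend on the history before a fixed time at which the weights start.

For bounded $g$ with bounded derivatives of all orders, define

$$
\psi(x,r)=\mathbb E\,g(x+\sqrt r\,\zeta).
$$

Since $\psi_r=\psi_{xx}/2$, the second sum in Lemma 7 vanishes when $F=\psi$. The error term is defined pathwise, so its expected size increases by at most a factor $C$ under $\tilde P\in\mathcal N_T(C)$. If $g$ is nondecreasing or $\mathcal K=\mathbb R^d$, then $\psi_xa_s\in\mathcal K$. For stabilizing weights in $\mathcal K$, we obtain

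$$
\tilde{\mathbb E}\,g(Z_T)\le\mathbb E\,g(\zeta)+C\|\psi\|\{c_T+\omega(c_T)\}. \tag{7}
$$

When $\mathcal K=\mathbb R^d$, we may also apply (7) to $-g$. In that case, $Z_T$ is asymptotically normal under all these perturbations.

*Proof of Proposition 1.* Taking expectations in Lemma 7 with $F=\psi$ proves the first claim.

For the second, let $\sigma^2$ be the outcome variance and $\xi_t^0=\hat\sigma_t\xi_t/\sigma$. Then

$$
h_t(\hat\Gamma_t-q)=\sigma a_t\xi_t^0+a_t\chi_t,\qquad \mathbb E_{t-1}\chi_t=0,\qquad \mathbb E_{t-1}\chi_t^2\le(\hat m_t-q)^2.
$$

Splitting the sum at $\lceil1/c_T\rceil$ and using the uniform strong law gives

$$
\mathbb E\sum a_t^2\{(\hat m_t-q)^2+(\sigma/\hat\sigma_t-1)^2\}\to0.
$$

Hence $\sum h_t(\hat\Gamma_t-q)=\sigma Z_T+o_P(1)$. The bounds in Lemma 7 also give $\sum a_t^2(\xi_t^0)^2\to1$, so $\sum h_t^2(\hat\Gamma_t-q)^2=\sigma^2+o_P(1)$.

By (3), $\sum h_t\ge\sum a_t^2/c_T=1/c_T$. Thus $\hat Q-q=O_P(c_T)$. Since $\sum h_t^2\le1$, centering at $\hat Q$ changes the square root of the sum of squares by $o_P(1)$. ∎

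## Appendix B. Proofs

### B.1 Proof of Theorem 2

**Overview.** Robustness of weighted tests follows from (7). For the converse, we dominate a robust test by a martingale with small coefficients. We then choose weights so that $\psi(M_t,R_t)$ follows that martingale.

**Lemma 8 (Martingale domination).** *Let $A_T$ be robust at level $\alpha$, and fix $c,\epsilon\in(0,1)$. For all large $T$, there are $H^{t-1}$-measurable $b_t\in\mathcal K$, with $|b_t|\le c\sqrt{f_t}$, such that*

$$
p_t=\alpha+\epsilon+\sum_{s\le t}b_s^\top\xi_s
$$

*has the following property. For every $P\in\mathcal P_T$ and every event $B$ with $P(B)\ge\epsilon$,*

$$
P(A_T\cap B)\le\mathbb E[p_T\mathbf 1_B]. \tag{8}
$$

*In particular, $P(p_T<\mathbf 1_{A_T})<\epsilon$.*

*Proof.* Let $\mathcal M$ be the convex set of laws $\tilde P\le\bar P/\epsilon$, where $\bar P$ ranges over finite mixtures from $\mathcal P_T$. Let $\mathcal B$ be the set of sequences $b$ satisfying the stated constraints. Define

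$$
\Psi(b,\tilde P)=\tilde{\mathbb E}\Big[\mathbf 1_{A_T}-\sum_tb_t^\top\xi_t\Big].
$$

Optimizing each $b_t$ given the history yields

$$
\min_{b\in\mathcal B}\Psi(b,\tilde P)=\tilde P(A_T)-c\,v(\tilde P).
$$

This is negative if $v(\tilde P)>1/c$. Otherwise $\tilde P\in\mathcal N_T(\max\{1/c,1/\epsilon\})$, so it is at most $\alpha+\epsilon$ for large $T$, uniformly in $\tilde P$.

Let $\nu$ be a probability measure dominating $\mathcal P_T$. The set $\mathcal B$ is convex and weak-$*$ compact in $\prod_tL^\infty(H^{t-1},\nu)^d$. The function $\Psi$ is affine in each argument. It is weak-$*$ continuous in $b$, because $\xi_t\,d\tilde P/d\nu$ is integrable. Under these conditions, the minimax theorem of Fan (1953) gives

$$
\min_{\mathcal B}\sup_{\mathcal M}\Psi=\sup_{\mathcal M}\min_{\mathcal B}\Psi\le\alpha+\epsilon.
$$

Choose a minimizer, in a version that satisfies the constraints at every history. Since $P(\cdot\mid B)\in\mathcal M$ whenever $P(B)\ge\epsilon$, we obtain (8). Taking $B=\{p_T<\mathbf 1_{A_T}\}$ proves the last claim. ∎

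**Weighted tests are robust.** Suppose that part 2 holds. Choose a smooth $g\ge\mathbf 1_D$ with $\mathbb E g(\zeta)\le\alpha+\epsilon$, nondecreasing if $D$ is a half-line. For $\tilde P\in\mathcal N_T(C)$,

$$
\tilde P(A_T)\le\tilde{\mathbb E}g(Z_T)+C\sup_{P\in\mathcal P_T}P(A_T\cap\{Z_T\notin D\}).
$$

By (7), this is at most $\alpha+\epsilon+o(1)$. Let $\epsilon\downarrow0$.

**Construction of the weights.** Now suppose that $A_T$ is robust, and fix $\epsilon\in(0,\alpha)$. Choose $g$ with bounded derivatives of all orders such that

$$
0\le g\le\mathbf 1_D,\qquad \mathbb E g(\zeta)\ge\alpha-\epsilon.
$$

Take it nondecreasing if $D$ is a half-line. Choose $c\le\epsilon^2$ so small that $\|\psi\|\,\omega(\sqrt c)\le\epsilon$. Let $b_t$ and $p_t$ come from Lemma 8.

We reserve some final periods for any unspent budget. Let $T_0$ be the largest index for which $S=\sum_{t>T_0}f_t\ge1/c$. It exists for large $T$, and $S\le1/c+1$.

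Write $\psi_t=\psi(M_t,R_t)$ and $\psi_t'=\psi_x(M_t,R_t)$. For $t\le T_0$, set

$$
a_t=\begin{cases}b_t/\psi'_{t-1},&|\psi'_{t-1}|\ge\epsilon,\\[2pt] b_t/\epsilon,&|\psi'_{t-1}|<\epsilon.\end{cases}
$$

If this would overspend the budget, shorten $a_t$ so that $R_t=0$, and use zero weights afterwards. For $t>T_0$, let $a_t$ be $\sqrt{R_{T_0}f_t/S}$ times the first coordinate vector.

These weights satisfy $\sum|a_t|^2=1$ and $|a_t|\le\sqrt c\,\sqrt{f_t}$. They lie in $\mathcal K$, since $\psi_x\ge0$ in the nonnegative case.

**Tracking error.** Let $\tau$ be the smaller of $T_0$ and the first time at which $R_t=0$. For $t\le\tau$, the discrepancy $b_t-\psi'_{t-1}a_t$ vanishes except in two cases.

- If $|\psi'_{t-1}|<\epsilon$ and the step is not shortened, its norm is at most $2|b_t|=2\epsilon|a_t|$.
- At a shortened step, its norm is at most $2c$. There is at most one such step before or at $\tau$.

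The sum of squared discrepancies is therefore at most $4\epsilon^2+4c^2$. Also, $|p_0-\psi_0|\le2\epsilon$. Lemma 7 and orthogonality of martingale differences now give

$$
\mathbb E|p_\tau-\psi_\tau|=O(\epsilon). \tag{9}
$$

During the reserved periods,

$$
\mathbb E|p_T-p_{T_0}|\le\{(1+L)c^2S\}^{1/2}=O(\epsilon). \tag{10}
$$

Here and below, the implied constants depend only on $L$.

**Comparison of decisions.** We consider three events that partition the sample space.

First, suppose that $R_\tau=0$, so that $Z_T=M_\tau$. The event $B=\{R_\tau=0,\ M_\tau\notin D\}$ is known at time $\tau$, and $\psi_\tau=g(M_\tau)=0$ on it. Either $P(B)<\epsilon$, or (8), optional stopping and (9) give

$$
P(A_T\cap B)\le\mathbb E[p_\tau\mathbf 1_B]=O(\epsilon).
$$

Second, let $B'=\{R_\tau>0,\ \psi_{T_0}>1-\sqrt\epsilon\}$. This event is known at $T_0$. By Lemma 7,

$$
P(B'\cap\{Z_T\notin D\})\le\mathbb E[(1-\psi_T)\mathbf 1_{B'}]\le\sqrt\epsilon+2\epsilon.
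$$

Third, let $B''=\{R_\tau>0,\ \psi_{T_0}\le1-\sqrt\epsilon\}$, on which $\tau=T_0$. On $A_T\cap B''$, either $p_T<\mathbf 1_{A_T}$ or $p_T-\psi_{T_0}\ge\sqrt\epsilon$. Lemma 8, (9), (10) and Markov's inequality give $P(A_T\cap B'')=O(\sqrt\epsilon)$.

Thus, for each $\epsilon$ and all large $T$, we have weights with $|a_t|\le\epsilon\sqrt{f_t}$ and

$$
\sup_{P\in\mathcal P_T}P(A_T\cap\{Z_T\notin D\})=O(\sqrt\epsilon).
$$

Letting $\epsilon=\epsilon_T$ decrease sufficiently slowly proves part 2. ∎

### B.2 Proof of Corollary 3

Approximate $\mathbf 1_A$ by its conditional expectation given the increments of $X$ on a fine dyadic grid, and then smooth. This gives a function $G$ of finitely many increments, with values in $[0,1]$ and bounded derivatives, such that $\mathbb E|\mathbf 1_A-G(X)|\le\epsilon$. For $\tilde P_T\in\mathcal N_T(C)$, joint convergence gives

$$
\tilde P_T(A_T)\le\tilde{\mathbb E}\,G(X_T)+C\epsilon+o(1).
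$$

For signed weights, apply (7) to deterministic weights that are constant on each grid interval. These satisfy (3), because $T\min f_t\to\infty$. The Cramér–Wold theorem shows that the increments of $X_T$ have their Brownian limit under $\tilde P_T$. Hence $\tilde{\mathbb E}G(X_T)\to\mathbb E G(X)\le\alpha+\epsilon$.

Suppose instead that $d=1$ and $A$ is increasing. A Brownian path is its piecewise linear interpolation plus independent bridges, so $G$ can be taken nondecreasing in each increment. Apply (7) to one grid interval at a time, starting with the last and holding earlier increments fixed. This gives $\limsup\tilde{\mathbb E}G(X_T)\le\mathbb E G(X)$ in the nonnegative case.

In both cases, letting $\epsilon\downarrow0$ proves robustness. Theorem 2 gives one inclusion up to vanishing probability. The other follows because both events have limiting probability $\alpha$. ∎

### B.3 Proof of Proposition 4

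Suppose that the same weights are optimal at levels $\alpha_1\ne\alpha_2$. Let $k_i$ be the critical values of (1). Since (1) has no atoms, the Neyman–Pearson argument shows that each z-test agrees with the corresponding likelihood ratio test with probability tending to one.

For $s\le1/2$, let $p_i(s,x)\in(0,1)$ be the probability that (1) exceeds $k_i$ given $X(s)=x$. With $t=\lfloor sT\rfloor$, the conditional rejection probability of the likelihood ratio test is $p_i(s,X_T(s))+o_P(1)$.

For smooth $g$, Lemma 7 gives $\mathbb E[g(Z_T)\mid H^t]=\psi(M_t,R_t)+o_{L^1}(1)$. Bound the indicator of $(z_{\alpha_i},\infty)$ above and below by such functions with nearly equal Gaussian means. It follows that

$$
\Phi\Big(\frac{M_t-z_{\alpha_i}}{\sqrt{R_t}}\Big)=p_i(s,X_T(s))+o_P(1),\qquad i=1,2,
$$

where the left side is read as an indicator if $R_t=0$. Solving for $R_t$ gives $R_t=r(s,X_T(s))+o_P(1)$, with

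$$
r(s,x)=\Big(\frac{z_{\alpha_1}-z_{\alpha_2}}{\Phi^{-1}(p_2(s,x))-\Phi^{-1}(p_1(s,x))}\Big)^2.
$$

The budget never increases. For $0<s<1/2$, the pair $(X(s),X(1/2))$ has a positive density. By continuity, $r(s,x)\ge r(1/2,y)$ for all $x$ and all $y\ne0$. Letting $s\uparrow1/2$ gives $r(1/2,x)\ge r(1/2,y)$ for $x<0<y$.

However, (1) yields

$$
r(1/2,x)=\frac{\theta^2(z_{\alpha_1}-z_{\alpha_2})^2}{2(k_1-k_2)^2}\;e(x),
$$

where $e(x)=0.1$ for $x<0$ and $e(x)=0.9$ for $x>0$. This is a contradiction. ∎

### B.4 Proof of Theorem 5

**Normality.** Take as history the assignments and outcome differences. The variables

$$
y_t-\Delta x_t=\sqrt{1-1/t}\,(\varepsilon_t-\bar\varepsilon_{t-1})
$$

are i.i.d. standard normal, by orthogonality of the Helmert transformation. Given the assignments, their past values determine all past outcome differences. Each is therefore independent of the preceding history and the current assignment. Consequently,

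$$
\xi_t^\Delta(w)=\frac{\mathbf 1\{W_t=w\}(y_t-\Delta x_t)}{\sqrt{e_t(w)}},\qquad w=1,2,
$$

satisfies Assumption 1 with $\kappa_t=0$ and constants depending only on $f$. Since $Z_T(\Delta)=\sum a_t^\top\xi_t^\Delta$, Lemma 7 proves part 1 for any stabilizing weights.

**The null limit.** The same orthogonality gives $J_t=\sum_{s\le t}x_s^2$ and $U_t=\sum_{s\le t}x_sy_s$. Writing $\xi_t$ for the scores at $\Delta=0$, we have

$$
U_t-U_{t-1}=\sqrt{1-1/t}\,\Big\{(1-\bar I_{t-1})\sqrt{e_t(1)}\,\xi_t(1)-\bar I_{t-1}\sqrt{e_t(2)}\,\xi_t(2)\Big\}.
$$

During the initial phase, $(U_{\lfloor sT\rfloor}/\sqrt T,N_{\lfloor sT\rfloor}/T)$ converges jointly with $X_T$ to $((X_1(s)-X_2(s))/\sqrt8,\ s/2)$. Afterwards, the conditional means and covariances of its increments, jointly with those of $X_T$, approach those of

$$
dU=(1-n/s)\sqrt e\,dX_1-(n/s)\sqrt{1-e}\,dX_2,\qquad dn=e\,ds. \tag{11}
$$

The increments also satisfy a Lyapunov condition.

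For a sequential design, $e=\pi(s,U,n)$. The coefficients are bounded and Lipschitz on $s\ge s_0$, $0\le n\le s$, so (11) has a unique strong solution. The diffusion approximation theorem gives joint convergence to it (Ethier and Kurtz, 1986, Theorem 7.4.1).

For a batched design, $e$ is constant within each batch, and the increments of $U$ are conditionally Gaussian with positive variance. Thus $U$ avoids the discontinuities of $\pi$ at each update time almost surely. The martingale central limit theorem and induction over batches give joint convergence.

In both cases, $(U(1),n(1))$ is a measurable function of $X$, and $J_T/T\Rightarrow n(1)(1-n(1))$. The null law of the invariant history does not depend on $m$. Corollary 3 therefore proves part 2 when $\Delta=0$.

**Local alternatives.** The likelihood ratio of the invariant history is $\exp(\Delta U_T-\Delta^2J_T/2)$. Since $J_T\le T/4$, its second moment under the null is at most $\exp(\Delta^2T/4)$. The Cauchy–Schwarz inequality extends part 2 to $\Delta=O(T^{-1/2})$. ∎

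### B.5 Proof of Theorem 6

Let $g$ be bounded, nondecreasing and bounded away from zero, with bounded derivatives of all orders and $\mathbb E g(\zeta)=1$. Put $F=\log\psi$ and use the design

$$
u_t=F_x\Big(M_{t-1},\,1-\frac{t-1}{T}\Big),\qquad e_t=\frac{u_t^2+\Delta}{T\Delta^2}.
$$

The variables $u_t$ are nonnegative and uniformly bounded, so $e_t<1$ for large $T$. The floor $f_t=1/(T\Delta)$ satisfies $Tf_t\to\infty$. Hence Assumption 1 holds and the constant weights are stabilizing.

The heat equation gives $F_{xx}/2-F_r=-F_x^2/2$. By Lemma 7, under the null,

$$
\log g(Z_T)=\frac1{\sqrt T}\sum u_t\xi_t-\frac1{2T}\sum u_t^2+o_{L^1}(1).
$$

The exact log likelihood ratio is

$$
\ell_T=\frac1{\sqrt T}\sum\sqrt{u_t^2+\Delta}\;\xi_t-\frac{\Delta^2N_T}{2}.
$$

The martingale sum $\Delta^2(N_T-\sum e_t)$ has variance $O(\Delta^2)$. Therefore

$$
\ell_T=\log g(Z_T)+o_{L^1}(1).
$$

Moreover, $\mathbb E_0e^{2\ell_T}$ equals the expectation of $e^{\Delta^2N_T}$ when $Q=q+2\Delta$. This is bounded, because $e_t=O(1/(T\Delta^2))$. Thus $e^{\ell_T}$ and $\ell_Te^{\ell_T}$ are uniformly integrable. Since $Z_T\Rightarrow\zeta$ under the null,

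$$
P_1(Z_T>z_\alpha)\to\mathbb E[g(\zeta)\mathbf 1\{\zeta>z_\alpha\}],
$$

$$
\tfrac12\Delta^2\mathbb E_0N_T=-\mathbb E_0\ell_T\to-\mathbb E\log g(\zeta),\qquad
\tfrac12\Delta^2\mathbb E_1N_T=\mathbb E_1\ell_T\to\mathbb E[g(\zeta)\log g(\zeta)].
$$

Now let $g$ approach the step function equal to $(1-\beta)/\alpha$ above $z_\alpha$ and to $\beta/(1-\alpha)$ below it, staying uniformly bounded above and away from zero. The three limits approach $1-\beta$, $\mathrm{kl}(\alpha,1-\beta)$ and $\mathrm{kl}(1-\beta,\alpha)$. A diagonal sequence of designs completes the proof. ∎
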